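# A Sharp Threshold for Well-Posedness of Inertial Shadow Douglas-Rachford and Forward-Reflected-Backward Dynamics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The dynamical systems behind the inertial shadow Douglas-Rachford algorithm and the forward-reflected-backward algorithm are studied for a maximally monotone operator $A$ and a monotone Lipschitz operator $B$. Existence of trajectories of the second system was left open by Csetnek, Malitsky and Tam. It is shown that both systems, the first with any inertia in $(0,1)$, can have no trajectory from a given point. This happens for strongly convex minimization over a half-plane, with arbitrarily small stepsizes. The Hölder regularity that restores well-posedness is then determined exactly: existence, and likewise uniqueness, holds in Hilbert spaces for all pairs with $B\in C^{1,r}$ and resolvent in $C^{1,s}$ if and only if $r(1+s)\ge1$. In finite dimensions, global trajectories exist for every $A$ when $B$ is semialgebraic. If $A+B$ has a zero, every global trajectory converges weakly to one, whatever the stepsize.

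**KEYWORDS** Dynamical system; Forward-reflected-backward splitting; Inertial shadow Douglas-Rachford splitting; Monotone inclusion; Well-posedness

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a maximally monotone operator $A:H\rightrightarrows H$ and $\lambda>0$, the resolvent $J=J_{\lambda A}=(Id+\lambda A)^{-1}$ is defined everywhere and is firmly nonexpansive, that is, $\|Jq-Jq'\|^2\le\langle Jq-Jq',q-q'\rangle$. We use three standard facts [1]. The graph of a maximally monotone operator is sequentially weak-strong closed. Maximality is preserved when a monotone Lipschitz operator $H\to H$ is added. A maximally monotone operator that is strongly monotone is onto.

We are interested in the problem of

$$\text{finding}\quad x\in H\quad\text{such that}\quad 0\in(A+B)(x),\tag{1.1}$$

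where $A$ is maximally monotone and $B:H\to H$ is monotone and $L$-Lipschitz. These assumptions are in force throughout. They cover composite convex minimization, saddle point problems and monotone variational inequalities.

A classical method for (1.1) is the Douglas-Rachford algorithm [2, 3]. Csetnek, Malitsky and Tam [4] wrote its continuous-time version as

$$\dot x+x=J_{\lambda A}(x-y)-\dot y,\qquad y=\lambda B(x).\tag{1.2}$$

A forward difference on the left and a backward difference on the right give their shadow Douglas-Rachford algorithm. Fan, Qin and Tan [5] added an inertial term of the type used in [6]. With constant inertia and $y_n=\lambda B(x_n)$, their method is

$$\text{(ISDR)}\quad x_{n+1}=J_{\lambda A}\big(x_n-y_n+\alpha(x_n-x_{n-1})\big)-(y_n-y_{n-1}).$$

A close relative is the forward-reflected-backward method of Malitsky and Tam [7],

$$\text{(FRB)}\quad x_{n+1}=J_{\lambda A}\big(x_n-y_n-(y_n-y_{n-1})\big).$$

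The same rule of discretization produces both methods from the system

$$\dot x+x=J_{\lambda A}(x-y+\alpha\dot x-\theta\dot y)-(1-\theta)\dot y,\qquad y=\lambda B(x),\tag{1.3}$$

where $\alpha\in[0,1)$ and $\theta\in[0,1]$. ISDR corresponds to $\theta=0$, and FRB to $(\alpha,\theta)=(0,1)$. A *trajectory* is a locally absolutely continuous curve $x:[0,T)\to H$, $0<T\le\infty$, that satisfies (1.3) almost everywhere. It is *global* if $T=\infty$.

Existence theorems for splitting dynamics usually rest on the Cauchy-Lipschitz theorem. It is applied either directly [8, 9] or after a substitution such as $z=x+y$ [4, 10, 11]. In particular, (1.2) has a unique global trajectory from every point. For $(\alpha,\theta)\ne(0,0)$, however, (1.3) contains two independent combinations of $\dot x$ and $\dot y$, and this substitution no longer helps. The difficulty was pointed out for the FRB system in [4, Remark 3], where existence was left open. To our knowledge it has remained so.

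We settle this question for the whole family (1.3). For $r,s\in[0,1]$, say that $(A,B)$ is *of class $(r,s)$* if the Fréchet derivatives $B'$ and $J_{\lambda A}'$ exist and are Hölder continuous on bounded sets, with exponents $r$ and $s$ respectively. An exponent $0$ means that nothing extra is assumed about the corresponding operator. For all $\lambda,L>0$ and $(\alpha,\theta)\neq(0,0)$, we prove the following.

1. Existence can fail in $\mathbb R^2$, with $A$ the normal cone of a half-plane and $B$ the gradient of a strongly convex function (Theorem 4.1).
2. If $r(1+s)\ge1$, every pair of class $(r,s)$ has a unique global trajectory from every point (Theorem 2.2). If $r(1+s)<1$, uniqueness can fail in $\mathbb R^2$ and existence can fail in $\ell^2$ (Theorem 4.2).
3. In finite dimensions, global trajectories exist for every $A$ if $B$ is semialgebraic or, more generally, path differentiable (Theorem 3.1).
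4. If (1.1) is solvable, every global trajectory converges weakly to a solution (Theorem 2.1).

Thus the critical exponent of $B'$ is $1$ for general $A$, and it is $1/2$ when the resolvent has a Lipschitz derivative. Known failures of existence for Lipschitz feedback systems come from an implicit equation that cannot be inverted [12]. Here the equation for the velocity is uniquely solvable, and the failure comes from rapid oscillation of $\dot y$.

Our stability estimate combines the subdivision argument of Young integration [13] with Osgood's uniqueness argument. Thresholds of a similar kind for equations driven by rough signals appear in [14]. The example in $\ell^2$ adapts an idea of Yorke [15], and Section 3 uses the chain rule of [16, 17].

Section 2 treats convergence and well-posedness in Hilbert spaces. Section 3 deals with nonsmooth operators in finite dimensions. Section 4 contains the counterexamples.

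## 2. Hilbert-space dynamics

Put
$$\Phi(x,v,u)=J(x-\lambda Bx+\alpha v-\theta u)-x-(1-\theta)u,$$
so that (1.3) reads $\dot x=\Phi(x,\dot x,\dot y)$. The map $\Phi$ is Lipschitz, with constant $\alpha$ in $v$ and constant $1$ in $u$. Along any trajectory, difference quotients show that

$$\langle\dot x,\dot y\rangle\ge0,\qquad\|\dot y\|\le\lambda L\|\dot x\|\quad\text{a.e.}\tag{2.1}$$

Let $\mathcal M$ be the set of monotone linear operators on $H$ of norm at most $\lambda L$. For $M\in\mathcal M$, set $S=Id+(1-\theta)M$ and $R=(1-\alpha)Id+M$. Then $S-R=\alpha Id-\theta M$, and

$$\langle Sw,Rw\rangle\ge(1-\alpha)\|w\|^2\qquad(w\in H).\tag{2.2}$$

Let $C_0=2(1+\lambda L)/(1-\alpha)$. We begin with two lemmas, the first of which is Opial's lemma for curves.

**Lemma 2.1.** ([8]) *Let $\Omega$ be a nonempty subset of a Hilbert space and let $z$ be a curve defined on $[0,\infty)$. Suppose that $\lim_{t\to\infty}\|z(t)-z^*\|$ exists for every $z^*\in\Omega$, and that every weak sequential cluster point of $z$ lies in $\Omega$. Then $z(t)$ converges weakly to a point of $\Omega$.*

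**Lemma 2.2.** *Let $M\in\mathcal M$.*

(i) *If $W:H\to H$ is firmly nonexpansive and $c\in H$, then $\Gamma(v)=Sv-W(c+(S-R)v)$ satisfies $\|v-v'\|\le C_0\|\Gamma(v)-\Gamma(v')\|$.*

(ii) *For each $x\in H$, the equation $v=\Phi(x,v,Mv)$ has a unique solution $V(x,M)$, and*
$$\|v-V(x,M)\|\le C_0\|v-\Phi(x,v,Mv)\|\qquad(v\in H).\tag{2.3}$$

*Proof.* (i) Let $w=v-v'$ and $d=\Gamma(v)-\Gamma(v')$. Firm nonexpansiveness gives $\langle Sw-d,d-Rw\rangle\ge0$. By (2.2),
$$(1-\alpha)\|w\|^2\le\langle d,(S+R)w\rangle\le2(1+\lambda L)\|d\|\|w\|.$$

(ii) The operator $S$ is invertible. With $p=x+Sv$, the equation becomes
$$0\in\lambda Ap+RS^{-1}(p-x)+\lambda Bx.$$
By (2.2), the bounded operator $RS^{-1}$ is strongly monotone, so a solution exists. Uniqueness and (2.3) follow from (i) with $W=J$. □

Taking $v=0$ and $v=V(x',M')$ in (2.3), we obtain

$$\begin{aligned}\|V(x,M)\|&\le C_0\|x-J(x-\lambda Bx)\|\le C(1+\|x\|),\\ \|V(x,M)-V(x',M')\|&\le C\big(\|x-x'\|+(1+\|x'\|)\|M-M'\|\big).\end{aligned}\tag{2.4}$$

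The asymptotic behavior requires no differentiability.

**Theorem 2.1.** *Let $\lambda>0$, $\alpha\in[0,1)$, $\theta\in[0,1]$ and $(A+B)^{-1}(0)\ne\emptyset$. Then every global trajectory of (1.3) converges weakly to a point of $(A+B)^{-1}(0)$.*

*Proof.* System (1.3) is equivalent to

$$-\big((1-\alpha)\dot x+\dot y+y\big)\in\lambda A\big(x+\dot x+(1-\theta)\dot y\big).\tag{2.5}$$

Let $x^*$ be a solution of (1.1). Put $\xi=x-x^*$, $\eta=y-\lambda Bx^*$ and
$$E=\tfrac{1-\alpha}2\|\xi\|^2+\langle\xi,\eta\rangle+\tfrac{1-\theta}2\|\eta\|^2 .$$
Monotonicity of $A$ gives $\langle(1-\alpha)\dot x+\dot y+\eta,\ \xi+\dot x+(1-\theta)\dot y\rangle\le0$. Expanding and using (2.1), we get
$$\dot E+\langle\xi,\eta\rangle+(1-\alpha)\|\dot x\|^2\le0 .$$
Since $\langle\xi,\eta\rangle\ge0$, the curve $x$ is bounded, $\dot x\in L^2$ and $\langle\xi,\eta\rangle\in L^1$. The last function is uniformly continuous, so it tends to $0$. Hence $(1-\alpha)\|\xi\|^2+(1-\theta)\|\eta\|^2$ has a limit.

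Let $t_k\to\infty$ and $(x(t_k),y(t_k))\rightharpoonup(\bar x,\bar y)$. Choose $t_k'\in[t_k,t_k+1]$ at which (2.1) and (2.5) hold, with $\dot x(t_k')\to0$. Then $x(t_k')-x(t_k)\to0$. By (2.5), there are $p_k\rightharpoonup\bar x$ and $a_k\in\lambda Ap_k$ with $a_k+\lambda Bp_k\to0$. Thus $\bar x$ solves (1.1).

Taking $x^*=\bar x$ above, we find $\langle x(t_k)-\bar x,y(t_k)\rangle\to0$. We may therefore pass to the limit in $\langle x(t_k)-w,y(t_k)-\lambda Bw\rangle\ge0$ for each $w\in H$. Maximality of $B$ gives $\bar y=\lambda B\bar x$. It remains to apply Lemma 2.1 to the curve $(\sqrt{1-\alpha}\,x,\sqrt{1-\theta}\,y)$ and the set of points $(\sqrt{1-\alpha}\,x^*,\sqrt{1-\theta}\,\lambda Bx^*)$, where $x^*$ solves (1.1). □

For the rest of this section, let $(A,B)$ be of class $(r,s)$ with $r(1+s)\ge1$. Then $\dot y=\lambda B'(x)\dot x$, and (1.3) is equivalent to
$$\dot x=F(x),\qquad F(x):=V(x,\lambda B'(x)).$$
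By (2.4), $F$ has linear growth and is $r$-Hölder on bounded sets. For $r<1$, these properties alone imply neither uniqueness nor, in infinite dimensions, existence. The next lemma uses the fact that the irregular term $\dot y$ is a total derivative.

Fix $T,Q>0$. Call a $C^1$ curve $x:[0,T]\to H$ *$\varepsilon$-approximate* if
$$\|x\|,\|\dot x\|\le Q,\qquad\|\dot x(t)-\dot x(t')\|\le Q|t-t'|^r,\qquad\|\dot x-F(x)\|\le\varepsilon .$$

**Lemma 2.3.** *For every $\varepsilon_1>0$ there is $\varepsilon_2>0$ such that any two $\varepsilon_2$-approximate curves with $\|x(0)-\tilde x(0)\|\le\varepsilon_2$ satisfy $\|x-\tilde x\|\le\varepsilon_1$ on $[0,T]$.*

*Proof.* If $r=1$, this follows from Gronwall's inequality. Assume $r<1$, so that $s>0$. Put $\delta=x-\tilde x$. We first prove the following claim.

*There is $c\in(0,1]$ with this property. If $n\ge1$, $\varepsilon=2^{-n}$, both curves are $\varepsilon$-approximate, and $\|\delta\|\le\varepsilon$ on an interval $I$ of length at most $c/n$, then $\|\delta(b)-\delta(a)\|\le\varepsilon/4$ for all $a,b\in I$.*

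The constants $C$ and those in $O(\cdot)$ depend only on $T$, $Q$ and the data of (1.3). Let $y=\lambda Bx$ and $q=x-y+\alpha\dot x-\theta\dot y$, and define $\tilde y,\tilde q$ likewise. The functions $q,\tilde q$ are bounded and $r$-Hölder. Put $\eta=y-\tilde y$ and
$$G=\int_0^1\lambda B'(\tilde x+\sigma\delta)\,d\sigma,\qquad W=\int_0^1J'(\tilde q+\sigma(q-\tilde q))\,d\sigma .$$
Then $\eta=G\delta$ and $Jq-J\tilde q=W(q-\tilde q)$. The operator $G(t)$ belongs to $\mathcal M$ and is $r$-Hölder in $t$. The operator $W(t)$ is $rs$-Hölder in $t$, and it is firmly nonexpansive because $\|2W-Id\|\le1$.

On $I$, the Hölder continuity of $F$ and $B'$ gives $\|\dot\delta\|+\|\dot\eta\|\le C\varepsilon^r$. Both curves satisfy (1.3) up to $O(\varepsilon)$. Subtracting the two equations, we get

$$\dot\delta+K\dot\eta=O(\varepsilon),\qquad K:=(Id-\alpha W)^{-1}\big((1-\theta)Id+\theta W\big).\tag{2.6}$$

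The function $K$ is bounded and $rs$-Hölder. Moreover,
$$(Id-\alpha W)(Id+KG)=Id+(1-\theta)G-W(\alpha Id-\theta G),$$
so Lemma 2.2(i) gives $\|w\|\le2C_0\|(Id+KG)w\|$ for all $w$.

Let $a<b$ lie in $I$. Write $\Delta=b-a$, use subscripts for values in time, and put
$$Y(a,b)=\int_a^b(K_t-K_a)\dot\eta_t\,dt .$$
Integrate (2.6) and insert $\eta_b-\eta_a=G_a(\delta_b-\delta_a)+(G_b-G_a)\delta_b$. The lower bound on $Id+K_aG_a$ yields

$$\|\delta_b-\delta_a\|+\|\eta_b-\eta_a\|\le C\big(\varepsilon\Delta^r+\|Y(a,b)\|\big).\tag{2.7}$$

Let $\omega(\Delta)=\Delta^r+\Lambda n\Delta$, with $\Lambda>0$ to be chosen. Let $N$ be the supremum, over $a<b$ in $I$, of the left side of (2.7) divided by $\omega(b-a)$. It is finite because $\delta$ and $\eta$ are Lipschitz.

For the midpoint $m$ of $[a,b]$,
$$Y(a,b)=Y(a,m)+Y(m,b)+(K_m-K_a)(\eta_b-\eta_m).$$
Bisect $n$ times, and use $\|\dot\eta\|\le C\varepsilon^r$ on the final intervals. This gives
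$$\|Y(a,b)\|\le CN\sum_{j=1}^n2^j(2^{-j}\Delta)^{rs}\,\omega(2^{-j}\Delta)+C\Delta(2^{-n}\Delta)^{rs}\varepsilon^r .$$
Since $r+rs\ge1$, we have $2^j(2^{-j}\Delta)^{r+rs}\le\Delta$, and the last term is at most $C\Delta\varepsilon$. Therefore
$$\|Y(a,b)\|\le CNn\Delta(1+\Lambda\Delta^{rs})+C\Delta\varepsilon\le CN(\Lambda^{-1}+c^{rs})\,\omega(\Delta)+C\Delta\varepsilon .$$
By (2.7), $N\le C_*\varepsilon+C_*(\Lambda^{-1}+c^{rs})N$, where $C_*$ does not depend on $\Lambda$ or $c$. Take $\Lambda=4C_*$. Then take $c$ so small that $C_*c^{rs}\le1/4$ and $2C_*(c^r+\Lambda c)\le1/4$. It follows that $N\le2C_*\varepsilon$ and $N\omega(c/n)\le\varepsilon/4$. This proves the claim.

Now choose $m\ge1$ with $2^{-m}\le\varepsilon_1$, and $k>m$ with $c\sum_{n=m}^{k-1}1/n>T$. Let $\varepsilon_2=2^{-k}$. Suppose that $\|\delta\|$ reaches $2^{-m}$ on $[0,T]$. For $m\le n\le k$, let $t_n$ be the first time at which $\|\delta\|=2^{-n}$. The claim gives $t_n-t_{n+1}>c/n$ for $m\le n<k$. Hence $t_m>T$, a contradiction. □

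We can now prove the main positive result.

**Theorem 2.2.** *Let $\lambda>0$, $\alpha\in[0,1)$ and $\theta\in[0,1]$. Let $(A,B)$ be of class $(r,s)$ with $r(1+s)\ge1$. Then (1.3) has a global trajectory from every $x_0\in H$, and every trajectory from $x_0$ is a restriction of it. It depends continuously on $x_0$, uniformly on bounded time intervals.*

*Proof.* By the linear growth and Hölder continuity of $F$, trajectories starting in a bounded set are $0$-approximate on $[0,T]$ for a common $Q$. Uniqueness and continuous dependence follow from Lemma 2.3.

Let $(x^h)_{h\in(0,1]}$ be any family of uniformly Lipschitz curves on $[0,T]$ such that $x^h(0)=x_0$ and

$$\sup_{[0,T]}\|x^h-\hat x^h\|\to0\quad(h\to0),\qquad\hat x^h(t):=x_0+\int_0^tF(x^h(\sigma))\,d\sigma .\tag{2.8}$$

The Euler polygons of $F$ with step $h$ form such a family. For a common $Q$, the curves $\hat x^h$ are $\varepsilon_h$-approximate with $\varepsilon_h\to0$. By Lemma 2.3 they are uniformly Cauchy. Hence $x^h$ converges uniformly, and the limit solves $x(t)=x_0+\int_0^tF(x(\sigma))\,d\sigma$. Since $T$ is arbitrary, the trajectory is global. □

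To relate (1.3) to the algorithms, take $h\in(0,1]$ and $x_{-1}=x_0$, and consider

$$v_{n+1}=\Phi(x_n,v_n,u_n),\qquad v_n=\frac{x_n-x_{n-1}}h,\quad u_n=\frac{y_n-y_{n-1}}h .\tag{2.9}$$

For $h=1$ this contains ISDR and FRB. For $\theta=1$ it is the relaxed inertial method of [7]. Let $x^h$ be the piecewise linear curve with $x^h(nh)=x_n$. If $\chi:=\alpha+\lambda L<1$, then $\|v_{n+1}\|\le\chi\|v_n\|+C(1+\|x_n\|)$. By the discrete Gronwall inequality, the curves $x^h$ are then uniformly Lipschitz on bounded intervals. This bound needs no differentiability.

**Corollary 2.1.** *Under the assumptions of Theorem 2.2, suppose that $\alpha+\lambda L<1$. Then, as $h\to0$, the curves $x^h$ generated by (2.9) converge locally uniformly to the trajectory from $x_0$.*

*Proof.* On a bounded interval, $u_n=\lambda B'(x_n)v_n+O(h^r)$. The vector $F(x_n)$ is the fixed point of the $\chi$-contraction $v\mapsto\Phi(x_n,v,\lambda B'(x_n)v)$. Hence
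$$\|v_{n+1}-F(x_n)\|\le\chi\|v_n-F(x_{n-1})\|+Ch^r .$$
It follows that $\|v_{n+1}-F(x_n)\|\le C(\chi^n+h^r)$. Thus (2.8) holds, and the proof of Theorem 2.2 applies. □

**Remark 2.1.** The range $\alpha<1$ in Theorem 2.1 does not carry over to $h=1$. Let $B=0$ and let $\lambda A$ be multiplication by $i\omega$ on $\mathbb C$. Then ISDR has a characteristic root of modulus $1+\frac{3\alpha-1}{2(1-\alpha)^3}\omega^2+O(\omega^3)$, which exceeds $1$ for $\alpha>1/3$ and small $\omega\neq0$. The range of inertia stated in [5, Theorem 2.1] is therefore too wide. That theorem is not used here.

## 3. Finite-dimensional dynamics

In this section $H=\mathbb R^d$. Let $\partial B(x)$ be the Clarke Jacobian, that is, the convex hull of all limits of $B'(x_k)$ with $x_k\to x$. The map $\partial B$ is upper semicontinuous with nonempty compact convex values [18, Section 2.6], and $\lambda\partial B(x)\subset\mathcal M$.

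**Assumption 3.1.** The operator $B$ is *path differentiable* [17]. This means that, for every absolutely continuous curve $x$ and almost every $t$,
$$\tfrac{d}{dt}B(x(t))=M\dot x(t)\quad\text{for all }M\in\partial B(x(t)).$$

Every $C^1$ operator satisfies this assumption. By [16, Theorem 5.8], the same chain rule holds for every locally Lipschitz semialgebraic real function and its Clarke subgradients. The rows of a matrix in $\partial B(x)$ are Clarke subgradients of the components of $B$. Hence every semialgebraic Lipschitz operator satisfies Assumption 3.1.

The velocity field may now be discontinuous. We first solve a convexified system, and then use monotonicity to remove the convexification.

**Theorem 3.1.** *Let $H=\mathbb R^d$, $\lambda>0$, $\alpha\in[0,1)$ and $\theta\in[0,1]$. Let $A$ be any maximally monotone operator, and let $B$ satisfy Assumption 3.1. Then (1.3) has a global trajectory from every point.*

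*Proof.* Let $B_k$ be the convolution of $B$ with a smooth probability density supported in the ball of radius $1/k$. It is smooth, monotone and $L$-Lipschitz, and $\|B_k-B\|\le L/k$. The pair $(A,B_k)$ is of class $(1,0)$, so it has a global trajectory $x_k$ from $x_0$. Put $y_k=\lambda B_k(x_k)$ and $M_k=\lambda B_k'(x_k)$. By (2.3),
$$\|\dot x_k-V(x_k,M_k)\|\le C_0\lambda L/k,\qquad\dot y_k=M_k\dot x_k .$$
By (2.4) and the Arzelà-Ascoli theorem, a subsequence of $(x_k,y_k)$ converges locally uniformly to a locally Lipschitz curve $(x,y)$ with $y=\lambda Bx$. The derivatives converge weakly in $L^2_{\rm loc}$.

Upper semicontinuity and convexity give $\operatorname{dist}(M_k(t),\lambda\partial B(x(t)))\to0$ for every $t$. Thus $(\dot x_k(t),\dot y_k(t))$ approaches the compact set
$$Z(t)=\big\{\big(V(x(t),M),\,MV(x(t),M)\big):M\in\lambda\partial B(x(t))\big\}.$$
By Mazur's lemma, $(\dot x(t),\dot y(t))\in\operatorname{conv}Z(t)$ for almost every $t$.

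Fix such a $t$ at which the chain rule also holds. Write $(\dot x,\dot y)=\sum_i\pi_i(v_i,M_iv_i)$ as a finite convex combination with $\pi_i>0$, $M_i\in\lambda\partial B(x)$ and $v_i=V(x,M_i)$. Put
$$p_i=x+v_i+(1-\theta)M_iv_i,\qquad a_i=-y-(1-\alpha)v_i-M_iv_i\in\lambda Ap_i,$$
and let $\bar p,\bar a$ be their averages with weights $\pi_i$.

Let $w_i=v_i-\dot x$. Assumption 3.1 gives $M_iv_i-\dot y=M_iw_i$. Hence $p_i-\bar p=S_iw_i$ and $a_i-\bar a=-R_iw_i$, where $S_i,R_i$ are formed from $M_i$. By monotonicity of $A$ and (2.2),
$$0\le\frac12\sum_{i,j}\pi_i\pi_j\langle a_i-a_j,p_i-p_j\rangle=\sum_i\pi_i\langle a_i-\bar a,p_i-\bar p\rangle\le-(1-\alpha)\sum_i\pi_i\|w_i\|^2 .$$
Thus $v_i=\dot x$ and $M_iv_i=\dot y$ for every $i$, and so $\dot x=\Phi(x,\dot x,\dot y)$. □

The discrete scheme selects trajectories in this setting as well.

**Proposition 3.1.** *Under the assumptions of Theorem 3.1, suppose that $\chi=\alpha+\lambda L<1$. Then every locally uniform limit of the curves $x^h$ generated by (2.9), along a sequence $h\to0$, is a trajectory.*

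*Proof.* Let $x$ be such a limit, let $y=\lambda Bx$, and write $\|\cdot\|_2$ for the norm of $L^2(0,T)$. Let $v^+,v^-,u^-$ equal $v_{n+1},v_n,u_n$ on $[nh,(n+1)h)$. Then $v^+\rightharpoonup\dot x$. By continuity of translations, $\|v^--\dot x\|_2\le\|v^+-\dot x\|_2+o(1)$.

By the mean value theorem [18, Proposition 2.6.5], $u_n=Mv_n$ for some $M$ in the convex hull of $\lambda\partial B([x_{n-1},x_n])$. Upper semicontinuity and Assumption 3.1 then give
$$\|u^--\dot y\|\le\lambda L\|v^--\dot x\|+o(1)\quad\text{a.e.},$$
with a bounded error term. From (2.9) and dominated convergence,
$$\|v^+-\Phi(x,\dot x,\dot y)\|_2\le\chi\|v^+-\dot x\|_2+o(1).$$
By weak convergence, the square of the left side equals $\|v^+-\dot x\|_2^2+\|\dot x-\Phi(x,\dot x,\dot y)\|_2^2+o(1)$. Hence $\dot x=\Phi(x,\dot x,\dot y)$. □

## 4. Counterexamples

Throughout this section $(\alpha,\theta)\ne(0,0)$, so that $\alpha+\theta-\alpha\theta>0$. The system depends only on $\lambda A$ and $\lambda B$. It therefore suffices to take $\lambda=1$ and an arbitrary $L\in(0,1]$.

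The examples have a common form. Let $X=\mathbb R$ or $X=\ell^2$, let $H=\mathbb R\times X$, and write $x=(\tau,w)$. The resolvent is $J(q_0,q)=(q_0,J_1q)$ with $J_1(0)=0$. Put $\ell=L/2$, $c=1-\alpha+\ell$ and $B=\nabla f$, where
$$f(\tau,w)=\frac\ell2\|x\|^2-c\tau+\langle d,w\rangle+\varphi(\tau,w).$$
Here $\|d\|\le1$, $\nabla\varphi(0)=0$, and $\nabla\varphi$ is $\varepsilon_0$-Lipschitz, with
$$C_1=\frac{24}{1-\alpha},\qquad\varepsilon_0=\min\Big\{\frac\ell2,\ \frac{1-\alpha}{4(1+C_1)}\Big\}.$$
Then $f$ is strongly convex and $B$ is $L$-Lipschitz, so (1.1) has a unique solution.

Along a trajectory, write $\nabla\varphi(x(t))=(g_0(t),g(t))$. In each example, for almost every $t$ we have $\dot y=M\dot x$ for some $M\in\mathcal M$. This is clear when $B$ is $C^1$. In the plane it follows from (2.1), with $M$ a complex multiplication. By (2.4), $\|\dot x\|\le C_1$ while $\|x\|\le1$. The first component of (1.3) is

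$$c(\dot\tau-1)=-\ell\tau-g_0-\dot g_0.\tag{4.1}$$

Consequently,

$$\|\dot x\|\le C_1\quad\text{and}\quad\dot\tau\ge\tfrac12\qquad\text{a.e. while }\|x\|\le\tfrac14.\tag{4.2}$$

The coordinate $\tau$ thus serves as a clock.

### 4.1. Variational inequality problems

**Theorem 4.1.** *Let $\lambda,L>0$ and $(\alpha,\theta)\ne(0,0)$. There are a closed half-plane $K\subset\mathbb R^2$ and a strongly convex function $f$ with $L$-Lipschitz gradient such that (1.3), with $A=N_K$ and $B=\nabla f$, has no trajectory from the origin. Moreover, there is a nonempty open set of initial points from which it has no global trajectory.*

*Proof.* Take $X=\mathbb R$. Let $b$ be smooth and supported in $(-2,-1)$, with $b'=1$ on $[-5/3,-4/3]$. Put
$$\varphi(\tau,w)=\varepsilon\sum_{j\ge0}4^{-j}b(2^jw)\cos(2^j\tau).$$
The summands have disjoint supports and uniformly bounded Hessians. Fix $\varepsilon\in(0,1/12]$ so small that $\nabla\varphi$ is $\varepsilon_0$-Lipschitz. Since $\nabla\varphi=0$ for $w\ge0$, we have $|g|\le\ell|w|/2$. Define
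$$a=1+(1-\theta)\ell,\qquad\beta=\frac{\alpha-\theta\ell}a,\qquad\kappa=\frac{\alpha+\theta-\alpha\theta}a,\qquad d=\frac{\kappa\varepsilon}{40}.$$
Then $|\beta|<1$ and $0<\kappa\le1$. Let $K=\{w\ge-d\}$, so that $J_1q=\max\{q,-d\}$.

The function $z=aw+(1-\theta)g$ has the same sign as $w$. The second component of (1.3) reads

$$\dot z=-d-w+\big(\beta\dot z-\kappa\dot g+(1-\ell)w-g\big)_+,\tag{4.3}$$

and $|(1-\ell)w-g|\le|w|$.

Almost everywhere on $\{w\ge0\}$ we have $g=\dot g=0$. There (4.3) gives $\dot z\le-d+|\beta||\dot z|$, and hence

$$\dot z\le-d/2\quad\text{a.e. on }\{w\ge0\}.\tag{4.4}$$

On $\{w<0\}$, (4.3) gives $\dot z\ge-d+(\beta\dot z-\kappa\dot g)_+$. In particular $|\dot z|\le\dot z+2d$, and so

$$\dot z\ge-d,\qquad2\dot z\ge\kappa(-\dot g)_+-3d\quad\text{a.e. on }\{w<0\}.\tag{4.5}$$

Suppose that a trajectory starts at $(\tau_0,0)$ with $|\tau_0|<1/4$. By (4.4), $w$ takes negative values at arbitrarily small times. Hence, for some large $j$, there is a time interval $[t',t'']$ on which (4.2) holds and on which $2^jw$ passes from $-4/3$ to $-5/3$, staying between these values. On this interval $g=\varepsilon2^{-j}\cos(2^j\tau)$, and

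$$z(t')-z(t'')\ge2^{-j}\big(\tfrac13-2\varepsilon\big)\ge2^{-j}/6 .\tag{4.6}$$

Since $\dot z\ge-d$, the length $\Delta=t''-t'$ is at least $2^{-j}/(6d)$. The phase $2^j\tau$ increases by at least $2^j\Delta/2\ge2\pi$, so it completes at least $2^j\Delta/(8\pi)$ full periods. In each period the total decrease of $g$ is $2\varepsilon2^{-j}$. By (4.5),
$$2\big(z(t'')-z(t')\big)\ge\Big(\frac{\kappa\varepsilon}{4\pi}-3d\Big)\Delta>0,$$
which contradicts (4.6). Thus no trajectory starts at $(\tau_0,0)$.

Finally, consider an initial point close enough to the origin, with $w>0$. By (4.2) and (4.4), a global trajectory from it would reach a point $(\tau_0,0)$ with $|\tau_0|<1/4$. It could not continue from there. □

For $(\alpha,\theta)=(0,1)$, this answers the existence question in [4, Remark 3] in the negative. It also shows that Assumption 3.1 cannot be omitted from Theorem 3.1.

### 4.2. Convex minimization problems

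Let $r(1+s)<1$. After increasing any zero exponent slightly, we may assume that $r,s>0$. Put $\gamma=1-r(1+s)\in(0,1)$ and $d=0$.

**The resolvent.** Let $N(q)=k(\|q\|)q$, where $k(t)$ is $t^s$ times a smooth cutoff that equals $1$ near $0$. If the support of the cutoff is small enough, then $|k|\le1/2$ and $\|N'\|\le1/2$. The map $N$ is a gradient, and $N'$ is $s$-Hölder. Take $J_1q=(q+N(q))/2$. Then $J$ is a nonexpansive gradient of a convex function. By Moreau's characterization [19], it is the resolvent of the subdifferential $A$ of a proper lower semicontinuous convex function.

The second component of (1.3), with $y_w=\ell w+g$, is

$$(2-\alpha)\dot w+(2-\theta)\dot y_w+w+y_w=N(q),\qquad q=w-y_w+\alpha\dot w-\theta\dot y_w.\tag{4.7}$$

Now put
$$a=2-\alpha+(2-\theta)\ell,\qquad\beta=\frac{\alpha-\theta\ell}a,\qquad\kappa=\frac{2(\alpha+\theta-\alpha\theta)}a,\qquad z=aw+(2-\theta)g .$$
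Again $|\beta|<1$ and $\kappa>0$, and (4.7) becomes

$$\dot z=N(q)-(1+\ell)w-g,\qquad q=\beta\dot z-\kappa\dot g+(1-\ell)w-g.\tag{4.8}$$

**The function $\varphi$.** Choose a smooth $1$-periodic function $\sigma$ that vanishes near the integers and satisfies $\int_0^1|\sigma'|^s\sigma'<0$. A bump that falls twice as fast as it rises has this property. Choose a smooth function $\psi$ that vanishes on $[0,1/4]$, has derivative $1$ on $[1/2,10]$, and is constant on $[11,\infty)$.

A *stage* has a scale $\rho$, an orthogonal projection $P$ of $X$, and a vector $e=Pe$ with $\|e\|\le1$. It occupies a $\tau$-interval of length $\rho\lceil\rho^{\gamma/2-1}\rceil$, with left endpoint $\tau'$. On this interval,
$$\varphi(\tau,w)=\rho^{2+r}\,\sigma\Big(\frac{\tau-\tau'}\rho\Big)\,\psi(D),\qquad D=\|Pw/\rho+e\| .$$

For each $j\ge j_0$ we use two stages:

- $U_j$, with $(\rho,P,e)=(2^{-j},P_j,e_j)$;
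- $E_j$, with $(\rho,P,e)=(8\cdot2^{-j},P_j,0)$.

If $X=\ell^2$, then $(e_j)$ is the standard basis and $P_j$ keeps the coordinates of index at least $j$. If $X=\mathbb R$, then $P_j=Id$ and $e_j=0$.

The lengths of the stages are summable. Place the stages next to each other, accumulating at $\tau=0$ from the right, in the order
$$\dots,\ U_{j+1},\ E_{j+1},\ U_j,\ E_j,\ \dots,\ U_{j_0},\ E_{j_0}$$
of increasing $\tau$. Put $\varphi=0$ elsewhere.

On a stage, the derivatives of $\varphi$ of order $i\le3$ are $O(\rho^{2+r-i})$. The pieces have disjoint supports, so $\varphi$ is $C^2$ with an $r$-Hölder Hessian. For large $j_0$, the Hessian has norm at most $\varepsilon_0$. Thus $(A,B)$ is of class $(r,s)$.

**Lemma 4.1.** *Let $j_0$ be large enough. Suppose that a trajectory crosses a stage while $\|x\|\le1/4$ and $w=Pw$. If $D\ge1$ at entry, then $D\ge9$ at exit.*

*Proof.* Below, $o(1)$ tends to $0$ as the index of the stage tends to infinity, uniformly over trajectories. By (4.2), we have $g,g_0=O(\rho^{1+r})$ and $\dot g,\dot g_0=O(\rho^r)$. Hence (4.1) gives $\dot\tau=1+o(1)$.

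Consider a time interval $[t',t'']$ within the stage on which $1/2\le D\le10$. There $w=O(\rho)$ and $g=\rho^{1+r}\sigma\nu$, where $\nu=(w/\rho+e)/D$ is a unit vector. Since $\|N(q)\|\le\|q\|/2$, (4.8) gives $\dot z,q,\dot w=O(\rho^r)$. Consequently $N(q)=\|q\|^sq$ and $\dot z=O(\rho^{1-\gamma})=o(\rho^r)$. Also $\dot\nu=O(\rho^{r-1})$, so that $\dot g=\rho^r(\sigma'\nu+o(1))$. Returning to (4.8), we obtain
$$q=-\kappa\rho^r\big(\sigma'\nu+o(1)\big),\qquad\dot z=\rho^{1-\gamma}\big(-\kappa^{1+s}|\sigma'|^s\sigma'\,\nu+o(1)\big).$$

We have $z/(a\rho)+e=Z\nu$, with a scalar $Z=D+O(\rho^r)$. Therefore
$$\dot Z=\frac{\langle\nu,\dot z\rangle}{a\rho}=\rho^{-\gamma}\Big(-\frac{\kappa^{1+s}}a|\sigma'|^s\sigma'\,\dot\tau+o(1)\Big).$$
Integrate this identity. An incomplete period of $\sigma$ contributes $O(\rho^{1-\gamma})$. With $m_0=-\frac{\kappa^{1+s}}a\int_0^1|\sigma'|^s\sigma'>0$, we get

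$$D(t'')-D(t')=\rho^{-\gamma}(m_0+o(1))(t''-t')+o(1).\tag{4.9}$$

Thus $D$ can fall by only $o(1)$ while it stays in $[1/2,10]$. In particular, it never reaches $1/2$. The stage lasts at least $\rho^{\gamma/2}/2$, so (4.9) also shows that $D$ cannot stay in $[1/2,10]$ throughout. Hence $D>10$ at some time, and afterwards it cannot fall to $9$. □

**Theorem 4.2.** *Let $\lambda,L>0$, $(\alpha,\theta)\ne(0,0)$, and $r,s\in[0,1]$ with $r(1+s)<1$. Each of the following occurs for some pair $(A,B)$ of class $(r,s)$, with $A$ a convex subdifferential and $B$ the $L$-Lipschitz gradient of a strongly convex function.*

(i) *In $\mathbb R^2$, system (1.3) has two distinct global trajectories from the origin.*

(ii) *In $\ell^2$, system (1.3) has no trajectory from the origin.*

*Proof.* (i) Take $X=\mathbb R$. Since $\nabla\varphi=0$ on the axis $w=0$, there is a global trajectory from the origin with $w\equiv0$.

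Let $T=1/(8C_1)$, and take $j_0$ so large that the total length of the stages is less than $T/2$. The field $F(x)=V(x,B'(x))$ is continuous and has linear growth. By Peano's theorem, there is a global trajectory $x_j$ from $(\tau_j,2^{-j})$, where $\tau_j$ is the left endpoint of $U_j$. For large $j$, (4.2) shows that $x_j$ stays in the ball of radius $1/4$ up to time $T$, and that it crosses all the remaining stages in that time.

By Lemma 4.1, if $|w|\ge2^{-i}$ at the entry of $U_i$, then $|w|\ge9\cdot2^{-i}$ at its exit, and $|w|\ge72\cdot2^{-i}$ at the exit of $E_i$. By induction, the second coordinate of $x_j$ reaches modulus $72\cdot2^{-j_0}$ on $[0,T]$. A subsequence of $(x_j)$ converges locally uniformly to a global trajectory from the origin, and this trajectory has $w\not\equiv0$.

(ii) Take $X=\ell^2$, so that $H$ is isometric to $\ell^2$. Suppose that a trajectory starts at the origin. By (4.2), it crosses all stages of sufficiently large index before it can leave the ball of radius $1/4$. We consider only these stages.

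We first record an invariance property. Suppose that, on an interval $[0,t]$, the $i$th coordinate of $g$ has the form $g_i=\mu w_i$, where $\mu$ is a Lipschitz scalar function with $|\mu|\le\ell$. The $i$th coordinate of (4.7) is then a homogeneous linear equation for $w_i$ with bounded coefficients. With $k=k(\|q\|)$, the coefficient of $\dot w_i$ is
$$2-\alpha-k\alpha+(2-\theta+k\theta)(\ell+\mu)\ge\tfrac12 .$$
By Gronwall's inequality, $w_i=0$ on $[0,t]$.

Before the stage $U_i$ we have $g_i=0$, and hence $w_i=0$. It follows that $w=P_jw$ during $U_j$ and $E_j$, and that $D\ge1$ at the entry of $U_j$. By Lemma 4.1, $\|w\|\ge8\cdot2^{-j}$ at the exit of $U_j$. A second application gives

$$\|w\|\ge72\cdot2^{-j}\quad\text{at the exit of }E_j.\tag{4.10}$$

By (4.10) for $j+1$, the trajectory enters $U_j$ with $\|w\|\ge36\cdot2^{-j}$, and so with $D\ge35$. As long as $D>11$, we have $g=0$, and (4.7) gives $\|\dot w\|\le C\|w\|$ with $C$ independent of $j$. The duration of $U_j$ tends to $0$. Hence, for all large $j$, say $j\ge j_1$, we have $D>11$ and $g=0$ throughout $U_j$.

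Let $t_1$ be the exit time of $E_{j_1}$. If $i<j_1$, then $g_i=0$ on $[0,t_1]$. If $i\ge j_1$, then $g_i=0$ up to the exit of $U_i$. On the finitely many stages that follow, $g_i=\mu w_i$ with $\mu=\rho^r\sigma\psi'(D)/D$. This function is Lipschitz in time, it vanishes near the ends of each stage, and $|\mu|\le\ell$ for large $j_0$.

The invariance property now gives $w_i(t_1)=0$ for every $i$. This contradicts (4.10). □

Theorems 2.2 and 4.2 together give the exact threshold.

**Corollary 4.1.** *Let $\lambda,L>0$, $r,s\in[0,1]$, $\alpha\in[0,1)$ and $\theta\in[0,1]$, with $(\alpha,\theta)\ne(0,0)$. The following statements are equivalent.*

(a) *$r(1+s)\ge1$.*

(b) *In every Hilbert space, every pair of class $(r,s)$ has a trajectory of (1.3) from every point.*

(c) *In $\mathbb R^2$, every pair of class $(r,s)$ has at most one global trajectory of (1.3) from each point.*

## References

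[1] Bauschke, H.H., Combettes, P.L. (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. New York: Springer.

[2] Douglas, J., Rachford, H.H. (1956). On the numerical solution of heat conduction problems in two and three space variables. *Trans. Am. Math. Soc.* 82(2):421–439.

[3] Lions, P.L., Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16(6):964–979.

[4] Csetnek, E.R., Malitsky, Y., Tam, M.K. (2019). Shadow Douglas-Rachford splitting for monotone inclusions. *Appl. Math. Optim.* 80:665–678. Remarks are numbered as in arXiv:1903.03393.

[5] Fan, J., Qin, X., Tan, B. (2021). Convergence of an inertial shadow Douglas-Rachford splitting algorithm for monotone inclusions. *Numer. Funct. Anal. Optim.* 42(14):1627–1644.

[6] Moudafi, A., Oliny, M. (2003). Convergence of a splitting inertial proximal method for monotone operators. *J. Comput. Appl. Math.* 155:447–454.

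[7] Malitsky, Y., Tam, M.K. (2020). A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.* 30(2):1451–1472.

[8] Boţ, R.I., Csetnek, E.R. (2017). A dynamical system associated with the fixed points set of a nonexpansive operator. *J. Dyn. Differ. Equ.* 29(1):155–168.

[9] Banert, S., Boţ, R.I. (2018). A forward-backward-forward differential equation and its asymptotic properties. *J. Convex Anal.* 25(2):371–388.

[10] Attouch, H., Svaiter, B.F. (2011). A continuous dynamical Newton-like approach to solving monotone inclusions. *SIAM J. Control Optim.* 49(2):574–598.

[11] Abbas, B., Attouch, H., Svaiter, B.F. (2014). Newton-like dynamics and forward-backward methods for structured monotone inclusions in Hilbert spaces. *J. Optim. Theory Appl.* 161(2):331–360.

[12] Guiver, C., Logemann, H. (2025). Well-posedness of Lur'e systems with feedthrough. arXiv:2508.16221.

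[13] Young, L.C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67:251–282.

[14] Davie, A.M. (2008). Differential equations driven by rough paths: an approach via discrete approximation. *Appl. Math. Res. Express*, Art. ID abm009.

[15] Yorke, J.A. (1970). A continuous differential equation in Hilbert space without existence. *Funkcial. Ekvac.* 13:19–21.

[16] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20:119–154.

[17] Bolte, J., Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188:19–51.

[18] Clarke, F.H. (1983). *Optimization and Nonsmooth Analysis*. New York: Wiley.

[19] Moreau, J.J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93:273–299.
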